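\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Hyp}{\mathrm{Hyp}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which Symmetric Spaces Have a Johnson--Lindenstrauss Lemma?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Points on a sphere or in real hyperbolic space can be moved to a space of the same kind and of logarithmic dimension while nearly preserving geodesic distances. We determine which classical series of Riemannian symmetric spaces allow such a reduction to polylogarithmic dimension: exactly those of rank one and the compact ones of bounded rank.

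The main step is a Johnson--Lindenstrauss lemma for complex and quaternionic hyperbolic space. Any $n$ points, of any diameter, embed in dimension $O(\eps^{-2}\log^3 n)$ with relative error $\eps$. The same holds for the Heisenberg groups. Both results come from a nonlinear embedding of Euclidean point sets that preserves distances together with the symplectic area of every closed polygon, which no linear map can do. In contrast, noncompact spaces of rank two already require dimension $\Omega(n)$ for every distortion below $\sqrt2$.
\end{abstract}

\section{Introduction}

Multidimensional scaling (MDS) represents a distance matrix by points in a low-dimensional target space. Often the data lie on a curved space to begin with, and the target should be a smaller space of the same kind, so that directions remain directions and subspaces remain subspaces. Most targets in use are symmetric spaces. They include spheres, Grassmannians, real and complex hyperbolic spaces~\cite{Xiao}, and matrix spaces of higher rank~\cite{Lopez}.

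Agarwal, Phillips and Venkatasubramanian~\cite{APV} gave a local improvement scheme for MDS in which the target manifold is an interchangeable component. Such a scheme does not say how many dimensions an accurate solution needs. For the sphere they settled this by a Johnson--Lindenstrauss (JL) lemma for geodesic distances. It is natural to ask how far this guarantee carries over to other targets, and which feature of the geometry is responsible for it.

\subsection{Our Work}

We answer this question for all of Cartan's classical series. The answer depends on both the sign of the curvature and the \emph{rank}, which is the largest dimension of a flat totally geodesic submanifold. In the compact series, dimension reduction is possible exactly when the rank is bounded. In the noncompact series, it is possible exactly when the rank is one.

\paragraph{Preserving areas.}
The difficult cases are the complex and quaternionic hyperbolic spaces. A point there has a high-dimensional coordinate $z$ and a few scalar coordinates. Distances depend both on $|z-z'|$ and on the area form $\im\ip{z}{z'}$. A random projection slightly changes the area enclosed by a large loop. If the loop is finely sampled, this change is enormous on the scale of neighboring points, and no choice of the scalar coordinates can absorb it.

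We repair the projection by appending $O(\log n)$ nonlinear coordinates. They add almost nothing to any distance, yet they restore the areas of all loops at once. The repair rests on a Poincar\'e lemma for finite subsets of Euclidean space, whose loss is $O(\log n)$ regardless of the dimension and the aspect ratio.

\paragraph{Summary of contributions.}
\begin{itemize}
\item Section~\ref{sec:algo} constructs an embedding into $O(\eps^{-2}\log^3 n)$ dimensions that preserves distances and areas (Theorem~\ref{thm:area}).
\item Section~\ref{sec:hyp} deduces a JL lemma for the hyperbolic spaces over the complex numbers and the quaternions, and for the Heisenberg groups (Theorem~\ref{thm:hyp}).
\item Section~\ref{sec:lower} proves a linear lower bound in rank two (Theorem~\ref{thm:lower}) and completes the classification (Theorem~\ref{thm:class}).
\end{itemize}

\section{Background and Existing Methods}

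The JL lemma~\cite{JL} embeds $n$ Euclidean points in dimension $O(\eps^{-2}\log n)$ with relative error $\eps$. This is optimal for $\eps\ge n^{-0.49}$~\cite{LN17}. Magen~\cite{Magen} extended the lemma to angles and to volumes of small simplices. The same dimension suffices for geodesic distances on spheres~\cite{APV} and for principal angles between subspaces of fixed dimension~\cite{JLG}.

The result closest to ours is due to Benjamini and Makarychev~\cite{BM}. They treat real hyperbolic space by projecting the horizontal coordinate of the half-space model and keeping the height; see~\cite{Deng} for a recent application. We keep the height as well. All of these embeddings are random linear maps in suitable coordinates. We know of no earlier $(1+\eps)$-embedding of this kind for arbitrary finite subsets of complex or quaternionic hyperbolic space, or of the Heisenberg groups.

\paragraph{Lower bounds.}
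Dimension reduction fails in $\ell_1$~\cite{BC} and in the nuclear norm~\cite{NPS,RV}. These are normed spaces, whereas ours are infinitesimally Euclidean. Our lower bound counts sign patterns of polynomials, a method used for embeddings by Matou\v{s}ek~\cite{Mat}.

\paragraph{Ideas used in the repair.}
Absorbing an error in additional small coordinates goes back to Nash~\cite{Nash}. Our decomposition into scales is modeled on Littlewood--Paley theory, and random maps onto a subset are used for Lipschitz extension by Lee and Naor~\cite{LeeNaor}. We sum over scales using the relation between entropy and estimation error in Gaussian noise~\cite{GSV,Verdu}.

\section{Definitions}

Let $\F$ be $\R$, $\mathbb{C}$ or the quaternions, with scalars acting on the right. For $z,z'\in\F^N$ put
\[
\ip{z}{z'}=z^*z',\qquad \omega(z,z')=\im\ip{z}{z'} .
\]
The form $\omega$ is real bilinear and antisymmetric. It takes values in $\im\F$, which is spanned by zero, one or three \emph{imaginary units}.

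In each of the following spaces, the geodesic distance $\rho$ is the Euclidean norm of a vector $(\theta_i)$ of nonnegative \emph{angles}.
\begin{itemize}
\item $\Gr_{p,N}(\F)$ consists of the column spans of matrices $X\in\F^{(p+N)\times p}$ with $X^*X=I_p$. The singular values of $X^*Y$ are $\cos\theta_i$, with $\theta_i\le\pi/2$.
\item $\Hyp_{p,N}(\F)$ is defined by $X^*JX=I_p$ instead, where $J=\operatorname{diag}(I_p,-I_N)$. The singular values of $X^*JY$ are $\cosh\theta_i$. For $p=1$ this is hyperbolic space over $\F$.
\item $\Pos(m)$ consists of the real positive definite $m\times m$ matrices. Here $\theta_i=|\ln\lambda_i(A^{-1}B)|$.
\end{itemize}

A \emph{classical series} is an increasing sequence of symmetric spaces of one of Cartan's classical types~\cite{Helgason}, in the usual matrix models and with block inclusions. The series of bounded rank are the spheres, $\Gr_{p,N}(\F)$ and $\Hyp_{p,N}(\F)$, where the rank $p$ is fixed and $N\to\infty$. The compact series of unbounded rank are the Grassmannians with $p,N\to\infty$, the groups $SO(N)$, $U(N)$, $Sp(N)$, and the quotients $U(N)/O(N)$, $U(2N)/Sp(N)$, $SO(2N)/U(N)$, $Sp(N)/U(N)$. The remaining series are their noncompact duals, such as the matrices of determinant one in $\Pos(N)$.

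A map $f$ has \emph{relative error $\eps$} if it multiplies every distance by a factor in $[1-\eps,1+\eps]$. It has \emph{distortion $D$} if for some $c>0$ we have $\rho(x,y)\le c\,\rho(f(x),f(y))\le D\rho(x,y)$ for all $x,y$. Our upper bounds use no rescaling, and our lower bounds allow it. Throughout, $n\ge2$ and $\eps\in(0,1)$. The letter $C$ denotes absolute constants, and $g$ is a standard Gaussian vector.

\paragraph{Notes.}
We use the JL lemma in the following form. For a set $S\subset\F^N$ of at most $n$ vectors and $\delta\in(0,1)$, there is an $\F$-linear $G:\F^N\to\F^k$ with $k=O(\delta^{-2}\log n)$ and
\begin{equation}\label{eq:JL}
|\ip{Gx}{Gy}-\ip{x}{y}|\le\delta|x||y|\qquad(x,y\in S).
\end{equation}
Indeed, for a Gaussian matrix over $\F$, the ratio $|Gx|^2/|x|^2$ is a normalized chi-square variable. Apply its tail bound and polarization to $x/|x|\pm ye/|y|$, where $e$ is $1$ or an imaginary unit.

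\section{Algorithm}
\label{sec:algo}

The goal of this section is a purely Euclidean statement.

\begin{theorem}\label{thm:area}
Let $Z\subset\F^N$ have at most $n$ points. There are maps $w:Z\to\F^k$ and $s:Z\to\im\F$, with $k=O(\eps^{-2}\log^3n)$, such that for all $z,z'\in Z$,
\begin{align}
\bigl|\,|w(z)-w(z')|^2-|z-z'|^2\bigr|&\le\eps|z-z'|^2,\label{eq:dist}\\
\bigl|\,\omega(z,z')-\omega(w(z),w(z'))-s(z')+s(z)\bigr|&\le\eps|z-z'|^2.\label{eq:area}
\end{align}
\end{theorem}

The construction is Algorithm~\ref{alg}. Its only nonlinear step is \textsc{Primitive}, which returns the maps promised by the following lemma.

\begin{lemma}[Poincar\'e lemma for finite sets]\label{lem:main}
Let $X\subset\R^K$ have at most $n$ points. Let $a:X\times X\to\R$ be antisymmetric, and suppose that
\begin{equation}\label{eq:tri}
|a(x,p)+a(p,q)+a(q,x)|\le|p-x|\,|q-x|\qquad(x,p,q\in X).
\end{equation}
Then there are $\alpha:X\to\R^K$ and $s:X\to\R$ such that for all $x,y\in X$,
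\begin{align*}
|\alpha(x)-\alpha(y)|&\le C\ln n\,|x-y|,\\
\bigl|a(x,y)-\ip{\alpha(x)}{y}+\ip{\alpha(y)}{x}-s(y)+s(x)\bigr|&\le C\ln n\,|x-y|^2 .
\end{align*}
\end{lemma}

The conclusions are $O(n^2)$ convex constraints on $(\alpha,s)$. Thus \textsc{Primitive} amounts to solving a second-order cone program, and our task is to prove that it is feasible.

\begin{algorithm}[h]
\caption{\textsc{ProjectAndRepair}$(Z,\eps)$}\label{alg}
\begin{algorithmic}
\STATE $L\leftarrow\ln n$ and $\delta\leftarrow c\eps/L$ \quad\{$c$ is a small absolute constant\}
\STATE Choose $G$ satisfying \eqref{eq:JL} on the difference set $Z-Z$.
\STATE Choose a real linear $\Gamma:\F^N\to\R^K$, $K=O(\log n)$, with $|v|\le|\Gamma v|\le2|v|$ on $Z-Z$.
\FOR{each imaginary unit $e$}
\STATE $a_e(\Gamma z,\Gamma z')\leftarrow$ the $e$-component of $\bigl(\omega(z,z')-\omega(Gz,Gz')\bigr)/\delta$
\STATE $(\alpha_e,s_e)\leftarrow\textsc{Primitive}(\Gamma Z,a_e)$
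\STATE $\varphi_e(z)\leftarrow\sqrt{\delta/L}\;\alpha_e(\Gamma z)+\sqrt{\delta L}\;(\Gamma z)\,e$ \quad\{a vector in $\F^K$\}
\ENDFOR
\STATE \textbf{return} $w(z)=\bigl(Gz,(\varphi_e(z))_e\bigr)$ and $s(z)=\delta\sum_e s_e(\Gamma z)\,e$
\end{algorithmic}
\end{algorithm}

\subsection{A Geometric Perspective on the Repair}

A closed polygon with vertices $z_j$ has symplectic area $\frac12\sum_j\omega(z_j,z_{j+1})$. When \eqref{eq:area} is summed around the polygon, $s$ cancels. So $w$ preserves its area up to $\frac\eps2\sum_j|z_j-z_{j+1}|^2$. This tolerance tends to zero as a curve is subdivided, which rules out linear maps.

\begin{proposition}\label{prop:linear}
There are sets of at most $n$ points in $\mathbb{C}^N$ for which every real affine $w$ satisfying \eqref{eq:area} has $k=\Omega(n^{2/5})$.
\end{proposition}

\begin{proof}
Let $b_1,\dots,b_{2N}$ be a real orthonormal basis. For each $i<j$, take the boundary of the square spanned by $b_i,b_j$, and divide each side into $M=\lceil4\sqrt N\rceil$ equal steps. This gives $O(N^{5/2})$ points. Let $T$ be the linear part of $w$. Summing around a square gives $|\omega(b_i,b_j)-\omega(Tb_i,Tb_j)|\le2/M$. The matrix $(\omega(b_i,b_j))$ is orthogonal, and $(\omega(Tb_i,Tb_j))$ has rank at most $2k$. Their squared Frobenius distance is therefore at least $2N-2k$, and it is at most $16N^2/M^2\le N$. Hence $k\ge N/2$.
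\end{proof}

\subsection{Smoothing a Finite Set}

To prove Lemma~\ref{lem:main} we blur $X$ at every scale. We add Gaussian noise to a point and then try to recover the point from the noisy observation. For $t>0$ and $y\in\R^K$, put
\[
c_t(y)=\frac{\sum_{p\in X}p\,e^{-t|y-p|^2/2}}{\sum_{p\in X}e^{-t|y-p|^2/2}} .
\]
Let $\pi_t(y)$ be the point of $X$ nearest to $c_t(y)$, with ties broken by a fixed order. Let $\mu_t(y)$ be the law of $\pi_t(y+g/\sqrt t)$. It is a probability measure on $X$ that depends smoothly on $y$. For $x\in X$, define the recovery error by
\[
R_t(x)^2=\E\,|\pi_t(x+g/\sqrt t)-x|^2 .
\]
The first lemma bounds this error over all scales together. It is essentially the identity of~\cite{GSV,Verdu}; we include the short proof.

\begin{lemma}\label{lem:energy}
For every $x\in X$ we have $\int_0^\infty R_t(x)^2\,dt\le8\ln n$.
\end{lemma}

\begin{proof}
For $b\in\R^K$ let $W(t,b)=\sum_{p\in X}\exp\bigl(\ip{b}{p-x}-t|p-x|^2/2\bigr)$. Then
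\[
c_t(x+g/\sqrt t)-x=(\nabla_b\ln W)(t,\sqrt t\,g).
\]
Each summand of $W$ is annihilated by $\partial_t+\frac12\Delta_b$, so $(\partial_t+\frac12\Delta_b)\ln W=-\frac12|\nabla_b\ln W|^2$. These derivatives of $\ln W$ are bounded, and Gaussian integration by parts gives
\[
\frac{d}{dt}\,\E\ln W(t,\sqrt t\,g)=-\tfrac12\,\E\,|c_t(x+g/\sqrt t)-x|^2 .
\]
We have $W(0,0)\le n$, and $W\ge1$ because of the term $p=x$. Hence
\[
\int_0^\infty\E|c_t(x+g/\sqrt t)-x|^2\,dt\le2\ln n.
\]
Finally, $|\pi_t(y)-x|\le2|c_t(y)-x|$ since $x\in X$.
\end{proof}

The second lemma turns mean square bounds into derivative bounds, with no dependence on the dimension.

\begin{lemma}\label{lem:smooth}
Let $h$ be a bounded measurable function on a Euclidean space, and let $H(\xi)=\E\,h(g+\xi)$. For $|\xi|\le2$, both $|\nabla H(\xi)|$ and the operator norm $\|\nabla^2H(\xi)\|$ are at most $C(\E\,h(g)^2)^{1/2}$.
\end{lemma}

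\begin{proof}
Write $H(\xi)=\E[h(g)\ell]$ with $\ell=\exp(\ip{g}{\xi}-|\xi|^2/2)$. The first and second derivatives of $\ell$ in unit directions $v,v'$ are
\[
\ip{g-\xi}{v}\,\ell\qquad\text{and}\qquad\bigl(\ip{g-\xi}{v}\ip{g-\xi}{v'}-\ip{v}{v'}\bigr)\ell .
\]
They depend only on the projection of $g$ to the span of $\xi,v,v'$, so their $L^2$ norms are at most $C$ when $|\xi|\le2$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{Correctness Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Extend $a$ bilinearly to signed measures on $X$, and write $[x]$ for the unit mass at $x$. Hypothesis \eqref{eq:tri} then reads
\begin{equation}\label{eq:tri2}
|a([p]-[x],[q]-[x])|\le|p-x|\,|q-x| .
\end{equation}
For $x,y\in X$, let $a_t(x,y)=a(\mu_t(x),\mu_t(y))$. As $t\to\infty$ we have $\mu_t(x)\to[x]$, so $a_t\to a$. As $t\to0$, the laws of $x+g/\sqrt t$ and $y+g/\sqrt t$ approach each other in total variation. Since $a(\mu,\mu)=0$ for every $\mu$, it follows that $a_t\to0$. We will represent each increment $a_{2t}-a_t$ in the required form and then integrate.

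For $y,y'\in\R^K$ define
\[
B_t(y,y')=\tfrac12\,a\bigl(\mu_{2t}(y)-\mu_t(y),\ \mu_{2t}(y')+\mu_t(y')\bigr).
\]
By antisymmetry, $a_{2t}(x,y)-a_t(x,y)=B_t(x,y)-B_t(y,x)$. Let $\nabla_2$ be the gradient in the second argument, and put
\begin{gather*}
\alpha_t(x)=\nabla_2B_t(x,x),\qquad s_t(x)=\ip{\alpha_t(x)}{x}-B_t(x,x),\\
r_t(x,y)=B_t(x,y)-B_t(x,x)-\ip{\alpha_t(x)}{y-x}.
\end{gather*}
These definitions give the identity
\begin{equation}\label{eq:step}
a_{2t}(x,y)-a_t(x,y)=\ip{\alpha_t(x)}{y}-\ip{\alpha_t(y)}{x}+s_t(y)-s_t(x)+r_t(x,y)-r_t(y,x).
\end{equation}

To estimate $\alpha_t$ and $r_t$, fix $x\in X$ and set
\[
B^x_t(y,y')=B_t(y,y')-a\bigl(\mu_{2t}(y)-\mu_t(y),[x]\bigr).
\]
The subtracted term does not depend on $y'$. Therefore $\alpha_t$ and $r_t$ are unchanged, at all arguments, if we compute them from $B_t^x$. The function $B^x_t$ is a combination, with coefficients $\pm\frac12$, of the four functions
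\begin{equation}\label{eq:four}
a\bigl(\mu_\sigma(y)-[x],\ \mu_{\tau}(y')-[x]\bigr),\qquad\sigma,\tau\in\{t,2t\}.
\end{equation}
Each of these equals $\E\,h\bigl(g+\sqrt\sigma(y-x),\,g'+\sqrt\tau(y'-x)\bigr)$, where $g,g'$ are independent and
\[
h(g,g')=a\bigl([\pi_\sigma(x+g/\sqrt\sigma)]-[x],\ [\pi_\tau(x+g'/\sqrt\tau)]-[x]\bigr).
\]
Put $Q_t(x)=R_t(x)^2+R_{2t}(x)^2$. By \eqref{eq:tri2}, $(\E h^2)^{1/2}\le R_\sigma(x)R_\tau(x)\le Q_t(x)$. Lemma~\ref{lem:smooth}, applied in $\R^{2K}$, yields
\begin{equation}\label{eq:der}
|\nabla B^x_t(y,y')|\le C\sqrt t\,Q_t(x),\qquad\|\nabla^2B^x_t(y,y')\|\le Ct\,Q_t(x)
\end{equation}
whenever $|y-x|$ and $|y'-x|$ are at most $t^{-1/2}$.

Now let $y\in X$ and $d=|x-y|>0$, and abbreviate $Q=Q_t(x)+Q_t(y)$. We claim that
\begin{equation}\label{eq:claim}
|\alpha_t(x)-\alpha_t(y)|\le CtQd,\qquad|r_t(x,y)|\le CtQd^2+t^{-1}\mathbf 1\{td^2>1\}.
\end{equation}

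\emph{Short Case:} $td^2\le1$. The segments from $(x,x)$ to $(y,y)$ and to $(x,y)$ lie in the region where \eqref{eq:der} holds. Both bounds follow from the Hessian estimate and Taylor's theorem.

\emph{Long Case:} $td^2>1$. The gradient estimate, based first at $x$ and then at $y$, gives
\[
|\alpha_t(x)|+|\alpha_t(y)|\le C\sqrt t\,Q\le CtQd .
\]
This proves the first bound, and also $|\ip{\alpha_t(x)}{y-x}|\le CtQd^2$. A point drawn from $\mu_\sigma(x)$ has mean distance at most $\sqrt Q$ from $x$. A point drawn from $\mu_\tau(y)$ has mean distance at most $d+\sqrt Q$ from $x$. So \eqref{eq:tri2} and \eqref{eq:four} give
\[
|B_t^x(x,y)|\le2\sqrt Q\,(d+\sqrt Q),\qquad|B_t^x(x,x)|\le2Q .
\]
The second bound follows because $Q\le tQd^2$ and $2\sqrt Q\,d\le tQd^2+t^{-1}$. This proves the claim.

For a large $T$, define
\[
\alpha=\frac1{\ln2}\int_{1/T}^T\alpha_t\,\frac{dt}t,\qquad s=\frac1{\ln2}\int_{1/T}^Ts_t\,\frac{dt}t .
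\]
Lemma~\ref{lem:energy} gives $\int_0^\infty(Q_t(x)+Q_t(y))\,dt\le24\ln n$, and $\int_{1/d^2}^\infty t^{-2}dt=d^2$. Hence \eqref{eq:claim} implies, uniformly in $T$,
\[
|\alpha(x)-\alpha(y)|\le Cd\ln n,\qquad\int_{1/T}^T\bigl(|r_t(x,y)|+|r_t(y,x)|\bigr)\frac{dt}t\le Cd^2\ln n .
\]
Integrate \eqref{eq:step} in the same way. Its left side becomes
\[
\frac1{\ln2}\Bigl(\int_T^{2T}a_t(x,y)\,\frac{dt}t-\int_{1/T}^{2/T}a_t(x,y)\,\frac{dt}t\Bigr),
\]
which tends to $a(x,y)$ as $T\to\infty$. Since $X$ is finite, we can fix $T$ so that this expression is within $|x-y|^2$ of $a(x,y)$ for all $x\ne y$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
We have $\omega(x,p)+\omega(p,q)+\omega(q,x)=\omega(p-x,q-x)$, and likewise after applying $G$. Since $\Gamma$ does not contract $Z$, \eqref{eq:JL} shows that each $a_e$ satisfies \eqref{eq:tri}. Thus the calls to \textsc{Primitive} are valid.

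Let $z,z'\in Z$, and put $x=\Gamma z$, $y=\Gamma z'$ and $d=|z-z'|$. By Lemma~\ref{lem:main},
\[
|\varphi_e(z)-\varphi_e(z')|^2=\frac\delta L|\alpha_e(x)-\alpha_e(y)|^2+\delta L|x-y|^2\le C\delta Ld^2 .
\]
Also $|Gz-Gz'|^2$ is within $\delta d^2$ of $d^2$. So the left side of \eqref{eq:dist} is at most $C\delta Ld^2$.

For real vectors $A,B,A',B'$ we have $\omega(A+Be,A'+B'e)=(\ip{A}{B'}-\ip{A'}{B})e$. Therefore
\[
\omega(z,z')-\omega(w(z),w(z'))=\delta\sum_e\bigl(a_e(x,y)-\ip{\alpha_e(x)}{y}+\ip{\alpha_e(y)}{x}\bigr)e .
\]
By Lemma~\ref{lem:main}, this is within $C\delta Ld^2$ of $s(z')-s(z)$. As $\delta L=c\eps$, a small enough $c$ gives both \eqref{eq:dist} and \eqref{eq:area}. The dimension is at most $O(\delta^{-2}\log n)+3K=O(\eps^{-2}\log^3n)$.
\end{proof}

\section{A JL Lemma for Hyperbolic Data}
\label{sec:hyp}

We can now prove our main upper bound.

\begin{theorem}\label{thm:hyp}
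Every set of $n$ points in a real, complex or quaternionic hyperbolic space embeds with relative error $\eps$ in a hyperbolic space of the same kind and of dimension $O(\eps^{-2}\log^3n)$. The same holds for the complex and quaternionic Heisenberg groups with the Kor\'anyi distance.
\end{theorem}

In terms of MDS, suppose that a matrix $(d_{ij})$ can be fitted in one of these spaces, in any dimension, with $\ell_q$ error $\kappa$, where $q\ge1$. By the triangle inequality, dimension $O(\eps^{-2}\log^3n)$ already allows error $(1+\eps)\kappa+\eps\|(d_{ij})\|_q$.

\begin{proof}
We use horospherical coordinates on $\Hyp_{1,N+1}(\F)$. After a change of basis, the form $X^*JY$ on $\F\oplus\F^N\oplus\F$ is $\bar X_0Y_2+\bar X_2Y_0-\ip{X_1}{Y_1}$. Every positive line has a unique representative
\[
X=\bigl(1,\ z,\ \tfrac12|z|^2+h+u\bigr),\qquad z\in\F^N,\quad u\in\im\F,\quad h>0,
\]
and $X^*JX=2h$. For a second point $Y$ with coordinates $(z',u',h')$, put
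\[
P=\tfrac12|z-z'|^2,\qquad V=u'-u-\omega(z,z').
\]
Then $X^*JY=P+h+h'+V$. Since $4hh'\cosh^2\rho=|X^*JY|^2$, we obtain
\begin{equation}\label{eq:sinh}
4hh'\sinh^2\rho=(h-h')^2+2P(h+h')+\bigl(P^2+|V|^2\bigr).
\end{equation}

Apply Theorem~\ref{thm:area}, with accuracy $\eps/3$, to the $z$-coordinates of the given points. Our embedding is
\[
(z,u,h)\longmapsto\bigl(w(z),\ u-s(z),\ h\bigr).
\]
By \eqref{eq:dist} and \eqref{eq:area}, it changes $P$ by at most $\eps P/3$ and $V$ by at most $2\eps P/3$. The vector $(P,V)$ thus moves by at most $\eps$ times its length. Each of the three nonnegative terms in \eqref{eq:sinh} is therefore multiplied by a factor in $[(1-\eps)^2,(1+\eps)^2]$. So $\sinh\rho$ is multiplied by a factor in $[1-\eps,1+\eps]$. The same holds for $\rho$, because $\operatorname{arsinh}$ is increasing and concave on $[0,\infty)$ and vanishes at $0$.

The Heisenberg group consists of the pairs $(z,u)$, and its Kor\'anyi distance is a constant multiple of $(P^2+|V|^2)^{1/4}$. The same map, with $h$ omitted, proves the second statement.
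\end{proof}

For compact spaces of fixed rank no repair is needed. This is essentially known~\cite{JLG}, and we give the argument to cover every $\F$.

\begin{proposition}\label{prop:gr}
Any $n$ points of $\Gr_{p,N}(\F)$ embed with relative error $\eps$ in $\Gr_{p,k}(\F)$, where $k=O(\eps^{-2}(p+\log n))$.
\end{proposition}

\begin{proof}
For each pair $U,V$ of given subspaces, take a $\frac14$-net of size $2^{O(p)}$ in the unit sphere of $U+V$. Apply \eqref{eq:JL} to the union of these nets. Then \eqref{eq:JL} holds on all of each $U+V$, with $2\delta$ in place of $\delta$.

The numbers $\sin\theta_i$ are the Courant--Fischer min-max values of $\operatorname{dist}(x,V)/|x|$ over $x\in U$. Hence $G$ changes them by factors $1+O(\delta)$. The numbers $\cos\theta_i$ are the min-max values of $\max_{y\in V\setminus0}|\ip xy|/(|x||y|)$. Hence they change by $O(\delta)$ additively. Use the sine when $\theta_i\le\pi/4$ and the cosine otherwise. Every $\theta_i$ changes by a factor $1+O(\delta)$, and we take $\delta$ to be a small multiple of $\eps$.
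\end{proof}

\section{No JL Lemma in the Remaining Spaces}
\label{sec:lower}

Theorem~\ref{thm:hyp} fails as soon as the rank is two. The reason is that large distances there detect whether two vectors are \emph{exactly} orthogonal.

\begin{theorem}\label{thm:lower}
Fix $p\ge2$, $\F$ and $1\le D<\sqrt2$. There is $c>0$ such that, for all large $n$, some $n$-point subset of $\Hyp_{2,n}(\R)\subset\Hyp_{p,n}(\F)$ has no embedding with distortion $D$ into $\Hyp_{p,k}(\F)$ with $k\le cn$, and none into $\Pos(m)$ with $m\le c\sqrt{n/\log n}$.
\end{theorem}

The first bound is optimal up to the constant, since any $n$ points lie in a copy of $\Hyp_{p,pn}(\F)$. The proof uses Warren's theorem~\cite{Warren,Alon}: if $M\ge\ell$, then $M$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(8edM/\ell)^\ell$ sign patterns in $\{-,0,+\}^M$.

\begin{proof}
We may assume $n=2q$. Let $S\subset[q]\times[q]$. Take an orthonormal basis $\xi_1,\dots,\xi_q,\zeta_1,\dots,\zeta_q$ of $\R^n$, and let $\eta_j$ be the unit vector along $\zeta_j+\sum_{i:(i,j)\in S}\xi_i$. Then $\ip{\xi_i}{\eta_j}\ne0$ exactly when $(i,j)\in S$. In $\R^2\oplus\R^n$, with $e_1,e_2$ the basis of $\R^2$, consider the two-column matrices
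\[
X_i=(e_1\cosh R+\xi_i\sinh R,\ \ e_2),\qquad Y_j=(e_1,\ \ e_2\cosh R+\eta_j\sinh R).
\]
They represent points of $\Hyp_{2,n}(\R)$, and
\[
X_i^*JY_j=\begin{pmatrix}\cosh R&-\ip{\xi_i}{\eta_j}\sinh^2R\\0&\cosh R\end{pmatrix}.
\]
If $(i,j)\notin S$, the distance is $\sqrt2R$. If $(i,j)\in S$, the singular values are $\Theta(e^{2R})$ and $\Theta(1)$ as $R\to\infty$, so the distance is $2R+O(1)$.

Fix $\gamma>0$ with $(1+\gamma)D<\sqrt2$, and take $R$ large. For any embedding with distortion $D$, there is then an $r>0$ such that the image distances are at most $r$ outside $S$ and at least $(1+\gamma)r$ on $S$. We count the sets $S$ for which such an image exists.

Let $b$ be the number of angles in the target, so $b=p$ or $b=m$. Put $\beta=\gamma r/(2\sqrt b)$ and $T=\lceil(1+\gamma)r/\beta\rceil=O(\sqrt b)$. Round each angle down to an element of $\{0,\beta,\dots,T\beta\}$. Outside $S$ the rounded vector has norm at most $r$. On $S$ its norm exceeds $r$: either some angle is at least $T\beta$, or rounding costs at most $\gamma r/2$. Thus $S$ is determined by knowing, for every pair and every $1\le l\le T$, how many angles are at least $l\beta$.

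In $\Hyp_{p,k}(\F)$, this is the number of nonnegative eigenvalues of $(X^*JY)^*(X^*JY)-\lambda_lI$, where $\lambda_l=\cosh^2(l\beta)$. We view this as a real symmetric matrix of order at most $4p$, which only repeats eigenvalues. In $\Pos(m)$, it is the total number of nonnegative eigenvalues of $B-\lambda_lA$ and $A-\lambda_lB$, where $\lambda_l=e^{l\beta}$. By Descartes' rule, the inertia of a real symmetric matrix is determined by the signs of the coefficients of its characteristic polynomial. These coefficients are polynomials in the $\lambda_l$ and the coordinates of the image points.

By inclusion, it suffices to consider the largest permitted $k$ and $m$. In the first target we have $O(q^2)$ polynomials of bounded degree in $\Theta(cq^2)$ variables. Warren's theorem leaves at most $2^{O(c\log(1/c))q^2}$ sets $S$. In the second we have $q^{O(1)}$ polynomials of degree at most $2m$ in $O(qm^2)$ variables. This leaves at most $q^{O(qm^2)}=2^{O(c^2q^2)}$ sets. For small $c$, the two counts add up to less than $2^{q^2}$, so some $S$ admits neither embedding.
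\end{proof}

\subsection{Summary of Results}

\begin{theorem}\label{thm:class}
If a classical series has rank one, or is compact and of bounded rank, then any $n$ points in a member embed with relative error $\eps$ in a member of dimension $O(\eps^{-2}\log^3n)$. In every other classical series, and for every $D<\sqrt2$, dimension $n^{o(1)}$ does not suffice for distortion $D$.
\end{theorem}

\begin{proof}
The positive cases are Theorem~\ref{thm:hyp}, Proposition~\ref{prop:gr} and the spherical lemma of~\cite{APV}. Theorem~\ref{thm:lower} covers the noncompact series of fixed rank at least two.

Consider a noncompact series of unbounded rank. A member of rank $r$ contains a totally geodesic copy of $SL_r(\R)/SO(r)$, and hence one of $\Hyp_{2,r-2}(\R)$. A member of dimension $k$ is totally geodesic in $\Pos(O(k))$ through its defining representation. All these spaces are simply connected and nonpositively curved, so the inclusions preserve distances up to a scale factor. Theorem~\ref{thm:lower} gives $k=\Omega(\sqrt{n/\log n})$.

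Finally, consider a compact series of unbounded rank. Its members are sets of unitary matrices with distance proportional to $\|\log(U^*V)\|_F$. Block inclusions preserve distances, and the diameters tend to infinity. Take the four quarter points of a shortest closed geodesic in a fixed member; they carry the metric of a $4$-cycle. Add a fifth point whose distance from them tends to infinity. In an embedding with distortion $D$ into any fixed member, the image of the cycle must have diameter tending to zero. Small balls in that member are arbitrarily close to Euclidean, whereas a $4$-cycle needs distortion $\sqrt2$ in Euclidean space. So no dimension bound exists even for $n=5$.
\end{proof}

Two quantitative questions remain open. First, the Euclidean lower bound~\cite{LN17}, applied to very small sets, shows that relative error $\eps\ge n^{-0.49}$ requires $\Omega(\eps^{-2}\log n)$ hyperbolic dimensions. Theorem~\ref{thm:hyp} exceeds this by a factor of $\log^2n$, which we have not been able to remove in the complex and quaternionic cases. Second, Theorem~\ref{thm:lower} says nothing about distortions of $\sqrt2$ or more.

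\end{document}
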